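# A Short Convergence Proof for Constrained Stochastic Compositional Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queuing design gives rise to convex programs in which expectations enter both the cost and the constraints non-linearly. Thomdapu and Rajawat solve such programs with a penalized stochastic compositional gradient method, and bound its optimality gap and constraint violation. Their proof uses six lemmas, a three-term Lyapunov function, and strong duality.

This work derives their theorem from one elementary lemma on moving averages and the usual projected subgradient argument. The proof treats constant and diminishing step sizes together, and needs neither the coupled Lyapunov function nor duality. It also gives sharper bounds. In particular, the joint rate for optimality and feasibility improves from $O(T^{-1/12})$ to $O(T^{-1/8})$ for the same algorithm.

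## I. Introduction

The mean delay in a queue is a non-linear function of the moments of its service time. When the service distribution is unknown, a designer who must meet a delay target therefore has no unbiased gradient samples. Thomdapu and Rajawat [1] address this difficulty with a constrained version of stochastic compositional gradient descent (SCGD). Their method follows the unknown expectations with moving averages and penalizes infeasibility. Their main result [1, Theorem 1] bounds its error after $T$ samples.

The proof in [1] derives recursions for two squared tracking errors and for the squared distance to the solution of a tightened problem. Weighted Young inequalities are tuned so that the three recursions combine into a Lyapunov function. Strong duality and a bound on the optimal multiplier then lead back to the original problem.

Two observations remove these steps. First, the tracking error is the sum of a noise term and a lag term. Each obeys a scalar linear recursion that makes no reference to optimality, so there is nothing to couple. Second, the tightened problem need not be solved, since the iterates can be compared with an explicit point between the optimum and a Slater point.

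After a review of earlier work, Sec. II states the problem. Sec. III presents the algorithm and proves the theorem, and Sec. IV concludes. Appendix A proves the lemma, and Appendix B explains the corrections that the printed statement in [1] requires.

### A. Related Work

SCGD was analyzed by Wang, Fang, and Liu [2], whose coupled argument is the model for [1]. Later work on stochastic constraints includes an accelerated penalty method [3], primal-dual methods [4], [5], and a quadratic penalty method for smooth non-convex problems [6]. These papers concern other algorithms. For instance, the saddle point method of [4] attains the faster rate $O(T^{-1/4})$, and its analysis reuses the duality lemma of [1]. We know of no other proof of the theorem considered here.

The tools used below are known. The split of a moving-average error into noise and lag appears in the analysis of accelerated SCGD [7]. The closest version is that of Cutkosky and Mehta [8], who unroll the momentum recursion for constant step sizes. Lemma 1 is their type of estimate, proved without unrolling so that it covers diminishing steps as well. A separate tracking estimate for convex SCGD, with constant steps and no functional constraints, is used in [9].

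The projection inequality and the summation by parts are standard [10] and also occur in [1], as do the elementary bounds on the penalty gradient and the step length. Mixing with a Slater point is a classical device [11]. Corollary 1 adapts a familiar argument for quadratic penalties; see, e.g., [12]. Our contribution is to assemble these tools into a short proof, which invokes no result from the cited papers.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ and let $\zeta$ be a random vector. The inner functions $g(x,\zeta)\in\mathbb R^m$ and $h(x,\zeta)\in\mathbb R^d$ have means $\bar g(x)$ and $\bar h(x)$. Given outer functions $f:\mathbb R^m\to\mathbb R$ and $q:\mathbb R^d\to\mathbb R^J$, the problem is

$$
\min_{x\in\mathcal X}\ F(x):=f(\bar g(x))\qquad\text{s.t.}\qquad Q(x):=q(\bar h(x))\le 0. \tag{P}
$$

We write $x^\star$ for a solution, $F^\star=F(x^\star)$, and $[s]_+=\max\{s,0\}$. Vectors carry the Euclidean norm and matrices the operator norm. For a random vector $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

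## III. Constrained SCGD and Its Convergence

### A. Assumptions

The assumptions are those of [1], written in the form in which that paper uses them.

**A1.** The functions $f,q$ are continuously differentiable and $g,h$ are continuous. Their generalized gradient matrices $\widetilde\nabla g,\widetilde\nabla h$ are such that

$$
\nabla F(x):=\mathbb E[\widetilde\nabla g(x,\zeta)]\,\nabla f(\bar g(x)),\qquad \nabla Q_j(x):=\mathbb E[\widetilde\nabla h(x,\zeta)]\,\nabla q_j(\bar h(x))
$$

are subgradients of $F$ and $Q_j$ at each $x\in\mathcal X$.

**A2.** The functions $F,Q_1,\dots,Q_J$ are convex. The set $\mathcal X$ is convex and compact, with $\|x-x'\|^2\le D_x$ for all $x,x'\in\mathcal X$. There are $\tilde x\in\mathcal X$ and $\sigma>0$ with $Q_j(\tilde x)\le-\sigma$ for all $j$.

**A3.** The samples $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta$.

**A4.** The mean $\bar g$ is $\sqrt{C_g}$-Lipschitz, and for all $x\in\mathcal X$,

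$$
\mathbb E\|\widetilde\nabla g(x,\zeta)\|^2\le C_g,\qquad \mathbb E\|g(x,\zeta)-\bar g(x)\|^2\le V_g .
$$

The same holds for $h$ with constants $C_h,V_h$.

**A5.** The gradients $\nabla f$ and $\nabla q$ are Lipschitz with constants $L_f$ and $L_q$. They satisfy $\|\nabla f\|^2\le C_f$ and $\|\nabla q\|^2\le C_q$ everywhere.

In particular, $F$ is $\sqrt{C_fC_g}$-Lipschitz, so any two of its values on $\mathcal X$ differ by at most

$$
\Delta:=\sqrt{C_fC_gD_x}.
$$

### B. Algorithm

Fix a margin $\gamma\ge0$ and a clipping level $C_\ell>0$. The Huber-type penalty $\ell$ of [1] enters only through its gradient, $[\nabla\ell(v)]_j=\min\{[v_j+\gamma]_+,\,C_\ell\}$.

**Algorithm 1** (Constrained SCGD [1]). Start from fixed $x_1\in\mathcal X$, $y_1$, and $z_1$. For $t=1,\dots,T$, set

$$
\begin{aligned}
y_{t+1}&=(1-\beta_t)y_t+\beta_t\,g(x_t,\zeta_t),\qquad z_{t+1}=(1-\beta_t)z_t+\beta_t\,h(x_t,\zeta_t),\\
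x_{t+1}&=\Pi_{\mathcal X}\Big\{x_t-\alpha_t\widetilde\nabla g(x_t,\zeta_t)\nabla f(y_{t+1})-\delta_t\widetilde\nabla h(x_t,\zeta_t)\nabla q(z_{t+1})\nabla\ell(q(z_{t+1}))\Big\},
\end{aligned}
$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. Return $\hat x=\frac1N\sum_{t\in W}x_t$, where $W$ is the set of integers in $[T/2,T]$ and $N=|W|\ge T/2$.

### C. Performance Analysis

The analysis has three steps: (a) writing the algorithm with a single tracker; (b) bounding the error of that tracker; and (c) comparing the iterates with one explicit point.

Let $T\ge2$ and $1>a\ge c\ge b>0$, and put $(\alpha,\beta,\delta)=(T^{-a},T^{-b},T^{-c})$. The step sizes are either diminishing or constant:

$$
(\alpha_t,\beta_t,\delta_t)=(t^{-a},t^{-b},t^{-c})\qquad\text{or}\qquad(\alpha_t,\beta_t,\delta_t)=(\alpha,\beta,\delta). \tag{1}
$$

In both cases $\alpha_t$ is non-increasing, $\alpha_t\le\delta_t\le\beta_t\le1$, and for $t\in W$,

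$$
\beta\le\beta_t\le2\beta,\qquad \delta_t\le2\delta,\qquad \rho:=(T/2)^{a-c}\le\frac{\delta_t}{\alpha_t}\le\frac\delta\alpha. \tag{2}
$$

For the first step, stack the variables as

$$
w_t=(y_t,z_t),\qquad G_t=\big(g(x_t,\zeta_t),h(x_t,\zeta_t)\big),\qquad \mu_t=\big(\bar g(x_t),\bar h(x_t)\big),
$$

$$
A_t=\big[\widetilde\nabla g(x_t,\zeta_t)\ \ \ \widetilde\nabla h(x_t,\zeta_t)\big],\qquad \phi_t(y,z)=\Big(\tfrac{\alpha_t}{\delta_t}\nabla f(y),\ \nabla q(z)\nabla\ell(q(z))\Big).
$$

Algorithm 1 becomes

$$
w_{t+1}=(1-\beta_t)w_t+\beta_tG_t,\qquad x_{t+1}=\Pi_{\mathcal X}\{x_t-\delta_tA_t\phi_t(w_{t+1})\}. \tag{3}
$$

Let $\mathbb E_t$ denote expectation given $\zeta_1,\dots,\zeta_{t-1}$. By A3 and A4,

$$
\mathbb E_tG_t=\mu_t,\qquad \mathbb E\|G_t-\mu_t\|^2\le V:=V_g+V_h,\qquad \mathbb E\|A_t\|^2\le C:=C_g+C_h .
$$

The map $z\mapsto\nabla\ell(q(z))$ is bounded by $\sqrt J\,C_\ell$ and is $\sqrt{C_q}$-Lipschitz. Hence, by A5 and $\alpha_t\le\delta_t$, the map $\phi_t$ is bounded by $B$ and is $M$-Lipschitz, where

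$$
B=(C_f+JC_qC_\ell^2)^{1/2},\qquad M=L_f+C_q+\sqrt J\,L_qC_\ell .
$$

Since $\Pi_{\mathcal X}$ is non-expansive and $(\bar g,\bar h)$ is $\sqrt C$-Lipschitz, the target $\mu_t$ moves slowly:

$$
\|\mu_{t+1}-\mu_t\|_{L^2}\le\sqrt C\,\|x_{t+1}-x_t\|_{L^2}\le BC\delta_t. \tag{4}
$$

The second step is the following lemma, proved in Appendix A. Its two terms are the noise and the lag of the moving average.

**Lemma 1.** *Let $r_t=\|w_{t+1}-\mu_t\|_{L^2}$. Under A1–A5 and with step sizes (1),*

$$
\frac1N\sum_{t\in W}r_t\ \le\ \varepsilon:=\sqrt{2V\beta}+\big(2\|w_1-\mu_1\|+4BC\big)\frac\delta\beta .
$$

To state the theorem, define

$$
\omega:=\frac{D_x}{T\alpha}+\frac\delta\alpha\Big(B^2C\delta+M\sqrt{CD_x}\;\varepsilon\Big). \tag{5}
$$

**Theorem 1.** *Assume A1–A5 and use either choice of step sizes in (1). Let $0\le\gamma\le\sigma$, and suppose that $Q_j\le C_\ell-\gamma$ on $\mathcal X$ for all $j$. Then*

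$$
\mathbb E F(\hat x)-F^\star\le\omega+\frac\Delta\sigma\gamma,\qquad
\mathbb E\max_jQ_j(\hat x)\le\sqrt{\frac{T^{c-a}(\omega+\Delta)}{2^{c-a}}}-\gamma,
$$

*and $\omega=O(T^{a-1}+T^{a-2c}+T^{a-2b}+T^{a+b-2c})$. The implied constant does not depend on $T,a,b,c$, or $\gamma$.*

*Proof.* We prove one inequality and read both bounds from it. Let

$$
u=\Big(1-\frac\gamma\sigma\Big)x^\star+\frac\gamma\sigma\,\tilde x,\qquad P(x)=\sum_{j=1}^J[Q_j(x)+\gamma]_+^2,\qquad R_t=\mathbb E\|x_t-u\|^2 .
$$

By convexity, $u\in\mathcal X$ and

$$
Q_j(u)\le-\gamma\ \text{ for all } j,\qquad F(u)\le F^\star+\Delta\gamma/\sigma. \tag{6}
$$

Fix $t\in W$, and consider first the step that an exact tracker would produce. The hypothesis on $C_\ell$ makes the clipping inactive at $\mu_t$, so

$$
\mathbb E_t[\delta_tA_t\phi_t(\mu_t)]=\alpha_t\nabla F(x_t)+\delta_t\sum_j[Q_j(x_t)+\gamma]_+\nabla Q_j(x_t).
$$

The subgradient inequality and (6) give $\langle\nabla F(x_t),x_t-u\rangle\ge F(x_t)-F(u)$ and $\langle\nabla Q_j(x_t),x_t-u\rangle\ge Q_j(x_t)+\gamma$. Since $\delta_t\ge\rho\alpha_t$,

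$$
\delta_t\,\mathbb E\langle A_t\phi_t(\mu_t),x_t-u\rangle\ \ge\ \alpha_t\,\mathbb E\big[F(x_t)+\rho P(x_t)-F(u)\big]. \tag{7}
$$

For the actual step (3), non-expansiveness gives

$$
2\delta_t\,\mathbb E\langle A_t\phi_t(w_{t+1}),x_t-u\rangle\ \le\ R_t-R_{t+1}+B^2C\delta_t^2. \tag{8}
$$

The expected inner products in (7) and (8) differ by at most

$$
M\sqrt{D_x}\;\mathbb E\big[\|A_t\|\,\|w_{t+1}-\mu_t\|\big]\le M\sqrt{CD_x}\;r_t .
$$

The last step is the Cauchy–Schwarz inequality, so the dependence between $A_t$ and $w_{t+1}$ does not matter. Combining these estimates and using (2),

$$
\mathbb E\big[F(x_t)+\rho P(x_t)\big]-F(u)\le\frac{R_t-R_{t+1}}{2\alpha_t}+\frac\delta\alpha\Big(B^2C\delta+M\sqrt{CD_x}\;r_t\Big). \tag{9}
$$

Let $s=\min W$. As $0\le R_t\le D_x$ and $\alpha_t$ is non-increasing,

$$
\sum_{t\in W}\frac{R_t-R_{t+1}}{\alpha_t}\le\frac{R_s}{\alpha_s}+\sum_{t=s+1}^TR_t\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\le\frac{D_x}\alpha .
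$$

Now average (9) over $W$. Lemma 1, the bound $2N\ge T$, and the convexity of $F+\rho P$ yield

$$
\mathbb E F(\hat x)+\rho\,\mathbb E P(\hat x)\ \le\ F(u)+\omega. \tag{10}
$$

For the optimality gap, drop the term $P\ge0$ and apply (6). For the constraint violation, $F(u)-F(\hat x)\le\Delta$ gives $\mathbb EP(\hat x)\le(\omega+\Delta)/\rho$. Therefore

$$
\mathbb E\max_jQ_j(\hat x)+\gamma\le\mathbb E\sqrt{P(\hat x)}\le\sqrt{(\omega+\Delta)/\rho}.
$$

Finally, (5) shows that $\omega=O(T^{a-1}+T^{a-2c}+T^{a-c-b/2}+T^{a+b-2c})$. The third term is the geometric mean of $T^{a-2b}$ and $T^{a+b-2c}$, so it is at most their sum. ∎

For comparison, the right-hand sides printed in [1, Theorem 1] are

$$
\omega+\frac{2\sqrt{C_fC_g}\,D_x}{\sigma}\gamma\qquad\text{and}\qquad\sqrt{\frac{JT^{c-a}\big(\omega+\sqrt{C_fC_g}\,D_x\big)}{2^{c-a}}}-\gamma. \tag{11}
$$

There $\omega$ has the order stated in Theorem 1, with its own implied constants. Since $D_x$ is only an upper bound, it may be taken to be at least $1$. Then $\Delta\le\sqrt{C_fC_g}\,D_x$, and Theorem 1 gives (11) even without the factor $2$ in the first bound and the factor $J$ in the second.

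The range $0\le\gamma\le\sigma$ contains the range $\gamma<\sigma/2$ used in the proof in [1]. The constraint bound is printed there without an expectation, and Appendix B shows that it is false in that form.

Although it is not needed for the theorem, a second use of the Slater point extracts a better rate from (10).

**Corollary 1.** *In the setting of Theorem 1, let $\Lambda=\Delta/\sigma$ and $\kappa=2\Lambda/\rho+\sqrt{\omega/\rho}$. Then $\mathbb E\max_jQ_j(\hat x)\le[\kappa-\gamma]_+$.*

*Proof.* Let $p=\sqrt{P(\hat x)}$, so that $\max_jQ_j(\hat x)\le p-\gamma$. The point $(\sigma\hat x+p\tilde x)/(\sigma+p)$ is feasible, and hence $F^\star\le F(\hat x)+\Lambda p$. By (6) and (10),

$$
\rho(\mathbb Ep)^2\le\omega+\Lambda\gamma+\Lambda\,\mathbb Ep .
$$

Thus either $\mathbb Ep\le\gamma$, or $\rho(\mathbb Ep)^2\le\omega+2\Lambda\,\mathbb Ep$, which forces $\mathbb Ep\le\kappa$. ∎

Table I lists the resulting rates. Its first two rows appear in [1]. For the last row, fix $C_\ell>\sigma+\max_j\max_{\mathcal X}Q_j$, so that $\kappa$ does not depend on $\gamma$, and take $T$ large enough that $\kappa\le\sigma$.

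**Table I. Upper bounds after $T$ samples**

| $(a,b,c)$ | $\gamma$ | $\mathbb EF(\hat x)-F^\star$ | $\mathbb E\max_jQ_j(\hat x)$ |
|---|---|---|---|
| $(11/12,\ 1/2,\ 3/4)$ | $0$ | $O(T^{-1/12})$ | $O(T^{-1/12})$ |
| $(3/4,\ 1/2,\ 3/4)$ | $0$ | $O(T^{-1/4})$ | $O(1)$ |
| $(7/8,\ 1/2,\ 3/4)$ | $0$ | $O(T^{-1/8})$ | $O(T^{-1/8})$ |
| $(7/8,\ 1/2,\ 3/4)$ | $\kappa$ | $O(T^{-1/8})$ | $0$ |

## IV. Conclusion

Constrained SCGD is a projected subgradient method whose bias is governed by the noise and the lag of one moving average. Once these are bounded, comparison with an explicit point gives the single inequality (10). Both guarantees of [1] follow from it for either step-size rule, as does a joint rate of $O(T^{-1/8})$.

## Appendix A. Proof of Lemma 1

Run the tracker without noise: let $\bar w_1=w_1$ and $\bar w_{t+1}=(1-\beta_t)\bar w_t+\beta_t\mu_t$. Define the noise $v_t=\mathbb E\|w_t-\bar w_t\|^2$ and the lag $e_t=\|\bar w_t-\mu_t\|_{L^2}$. Since $\bar w_{t+1}-\mu_t=(1-\beta_t)(\bar w_t-\mu_t)$, the triangle inequality and (4) give

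$$
r_t\le\sqrt{v_{t+1}}+e_t,\qquad e_{t+1}\le(1-\beta_t)e_t+BC\delta_t. \tag{12}
$$

*Noise.* We have $w_{t+1}-\bar w_{t+1}=(1-\beta_t)(w_t-\bar w_t)+\beta_t(G_t-\mu_t)$. The first term is determined by $\zeta_1,\dots,\zeta_{t-1}$ and the second has conditional mean zero, so

$$
v_{t+1}\le(1-\beta_t)^2v_t+\beta_t^2V .
$$

Both rules in (1) satisfy $(1-\beta_t)\beta_{t-1}\le\beta_t$ for $t\ge2$. For diminishing steps, this is the inequality $t^b\le(t-1)^b+1$. Induction from $v_1=0$ therefore gives

$$
v_{t+1}\le(1-\beta_t)\beta_tV+\beta_t^2V=\beta_tV,
$$

which is at most $2\beta V$ for $t\in W$.

*Lag.* Since $\delta_t\le\beta_t$, induction in (12) gives $e_t\le e_1+BC$. Sum the inequalities $\beta_te_t\le e_t-e_{t+1}+BC\delta_t$ over $W$. By (2) and $1/N\le2/T\le2\delta$,

$$
\frac\beta N\sum_{t\in W}e_t\le\frac{e_1+BC}N+2BC\delta\le(2e_1+4BC)\,\delta .
$$

Averaging the first inequality of (12) over $W$ proves the lemma. ∎

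## Appendix B. Corrections to the Printed Statement

One example accounts for three differences between Theorem 1 and the statement printed in [1]. Take $\mathcal X=[-\frac1{10},\frac1{10}]$, $g(x,\zeta)=-x$, and $h(x,\zeta)=x+\zeta$, where $\zeta=\pm1$ with equal probability. Let $f$ and $q$ be the identity. Then $F(x)=-x$, $Q(x)=x$, $F^\star=0$, $C_f=C_g=1$, and $\sigma=\frac1{10}$.

Fix $\gamma$, and take $C_\ell=\gamma+1$ and $(a,b,c)=(\frac78,\frac12,\frac34)$. As $T\to\infty$, we have $\omega\to0$, and the second expression in (11) tends to $-\gamma$.

1. *The constraint bound needs an expectation.* Let $\gamma=\frac1{40}$, $x_1=\frac1{10}$, and $z_1=-1$. With probability $2^{-T}$ every sample equals $-1$. Then $z_t\le-\frac9{10}$ throughout, the penalty never acts, and $Q(\hat x)=\frac1{10}$. This exceeds the bound for large $T$.

2. *A small $D_x$ must appear under the square root.* The smallest admissible value here is $D_x=\frac1{25}$. With this value and $\gamma=\frac1{40}$, adding the two bounds in (11) would give $0=\mathbb E[F(\hat x)+Q(\hat x)]\le-\gamma/5+o(1)$.

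3. *The margin must be restricted.* If $\gamma>\sigma$, the constraint bound fails for large $T$, because $Q\ge-\sigma$ on $\mathcal X$.

Lastly, [1] writes the output as $T/2+1$ iterates with weight $2/T$ each, and then treats it as a convex combination. We have used the true mean. For even $T$, our proof applies unchanged if $t=T/2$ is removed from $W$, in which case the weight is exactly $2/T$.
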